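# A Complete Rule for Domain Reduction in Lifted MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The single occurrence rule of Mittal, Goyal, Gogate and Singla shrinks a class of logical variables in a Markov logic network (MLN) to one constant, provided that no formula uses two variables of the class. We determine exactly how far such a reduction can be carried when formulas use a class several times. The answer is given by a combinatorial obstruction, which we call a *knot* and which can be detected in polynomial time. Our first result states that some MAP assignment has boundedly many kinds of constants in every class outside the knots, whatever the weights and domain sizes. A knot-free MLN therefore reduces to integer programs whose number and dimension are domain independent. Our second result is a converse. Every occurrence pattern with a knot is shared by a fixed MLN in which all knotted classes need linearly many kinds of constants, and whose MAP problem is NEXP-complete for domain sizes written in binary. Unless EXP = NEXP, absence of knots is thus the exact condition on occurrence patterns that makes MAP inference domain lifted.

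## 1 Introduction

Markov logic [11] describes a distribution over relational worlds by a short list of weighted formulas. The ground network grows polynomially with the domains, and the number of assignments grows exponentially. Lifted MAP inference seeks a most probable assignment while reasoning about only a few representative constants.

Apsel and Brafman [1] detect groups of atoms that may be assigned uniformly. Mittal et al. [9] prove that one representative suffices for any single occurrence class of variables, and Sharma et al. [13] extend this rule to marginal MAP. All three papers note that such reductions can be combined with conditioning on unary atoms [7], and Mittal et al. leave open how best to combine the rules. Sarkhel et al. [12] compile lifted conditioning and decomposition into an integer polynomial program. When the rules stop applying, these methods ground, without a criterion for whether grounding is needed. The basic guarantee that allows repeated occurrences is polynomial time for formulas with two variables [10, 14]. The known lower bounds concern marginal inference for broad languages [6], or counting for a particular three-variable sentence [3].

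In this paper, we give such a criterion. Like single occurrence, it depends only on how many variables of each class appear together in a formula. We call a class *free* if it belongs to no knot. Our *rule for lifting* reduces all free classes simultaneously to a bounded number of representatives. It covers every single occurrence class, and it fully reduces some theories that have no single occurrence class and arbitrarily many variables per formula. The individual steps come from earlier work: conditioning followed by uniform assignment [1, 9], which is a form of Zykov symmetrization [15], and the independent treatment of pairs of constants [14]. What is new is the exact description of their reach, and the proof that no rule based on occurrence patterns reaches further.

For that proof, we show that any knot can force its domains into aligned enumerations, on which the tiling problem of Gottesman and Irani [5] can be encoded. We also obtain time polynomial in the *logarithm* of the domain sizes when each formula has at most two variables outside the single occurrence classes. This guarantee fails for four such variables, unless P = NP.

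## 2 Background

An MLN $M$ is a finite list of pairs $(f_i,w_i)$. Each $f_i$ is a quantifier-free formula without constants, functions or equality, and $w_i$ is a rational weight. Variables range over finite nonempty domains, and a grounding may give the same constant to different variables. An assignment $\mathbf x$ to the ground atoms has probability proportional to $\exp W_M(\mathbf x)$, where

$$W_M(\mathbf x)=\sum_i w_i\,N_i(\mathbf x) \tag{1}$$

and $N_i(\mathbf x)$ counts the true groundings of $f_i$. A MAP assignment maximizes $W_M$.

We allow arbitrary Boolean formulas and weights of either sign. This is equivalent to the convention of [9]. A formula can be split into mutually exclusive conjunctions over all its atoms, and $(f,w)$ can be replaced by $(\neg f,-w)$. These operations retain the variables of each formula and change $W_M$ by a constant at most.

In complexity statements the formulas are fixed. The problem $\mathrm{MAP}(M)$ takes weights, domain sizes and a threshold, all in binary, and asks whether $\max W_M$ reaches the threshold. An algorithm is *domain lifted* [14] if its time is polynomial in the domain sizes themselves and in the length of the weights.

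## 3 Basic Framework

### 3.1 Motivation

Consider the following theory of people and films, with weights of any sign:

$$\begin{aligned}
w_1\quad& Friend(X,X')\wedge Likes(X,Y)\Rightarrow Likes(X',Y)\\
w_2\quad& Likes(X,Y)\Rightarrow Popular(Y)\\
w_3\quad& Similar(Y,Y')\wedge Popular(Y)\Rightarrow Popular(Y')
\end{aligned}$$

Neither people nor films are single occurrence, and the first formula has three variables. Yet once $Popular$ is fixed, the audience of each film can be chosen independently, so two audiences suffice. What remains is a two-variable problem about people. Now add

$$w_4\quad Similar(Y,Y')\wedge Likes(X,Y)\Rightarrow Likes(X,Y').$$

The argument breaks down, although there are still at most three variables per formula. We will see that no argument based on occurrence counts can replace it.

### 3.2 Notation and Preliminaries

As in [9], variables are standardized apart, and two variables *bind* if they occupy the same position of a predicate. The transitive closure of binding divides the variables, and with them the positions, into *classes*. We write $A,B,C$ for classes, $X,Y,Z$ for variables, and $a,b,c$ for constants. Class $A$ has domain $\Delta_A$. Renaming constants if necessary, we take the domains to be disjoint, and we fix a linear order on each. Statements marked (\*) are proved in the supplement.

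The *shape* of a formula is the multiset of the classes of its distinct variables. The shape of a ground atom is defined in the same way from its distinct constants. We write multisets as words. With $A$ for people and $B$ for films, the four formulas above have shapes $AAB$, $AB$, $BB$ and $ABB$.

**Definition 3.1.** *The* occurrence pattern *$K(M)$ is the set of all sub-multisets of the shapes of the formulas of $M$.*

Thus $A$ is single occurrence exactly when $AA\notin K(M)$. For such a class, Theorem 4.1 of [9] says the following. Replace $\Delta_A$ by one constant, and multiply by $|\Delta_A|$ the weights of the formulas that use $A$. A MAP assignment of this theory, copied to all of $\Delta_A$, is a MAP assignment of $M$.

Next we say what it means for several representatives to suffice. Given a coloring of $\Delta_A$, call an injection from a subset of $\Delta_A$ into $\Delta_A$ *admissible* if it preserves colors and is increasing within each color.

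**Definition 3.2.** *An assignment is* $k$-regular on $A$ *if $\Delta_A$ has a coloring with at most $k$ colors such that applying an admissible injection to the $A$-constants of a ground atom never changes its truth value.*

The order is needed even for the single formula $R(X,Y)\wedge\neg R(Y,X)$, whose MAP assignments under a positive weight orient every pair.

A ground atom is *local* if it has at most one distinct constant. Given values for the local atoms, the *type* $t(a)$ of a constant is the list of the values of the atoms $P(a,\dots,a)$. With $p$ predicates there are at most $2^p$ types per class. In a regular assignment, the color of a constant determines its type.

## 4 Exploiting Free Classes

A *triple* is a multiset of three classes. For a set $T$ of triples and a class $A$, the *link* of $A$ is the graph with an edge $\{B,C\}$ for each $ABC\in T$. Its vertices are the endpoints of these edges. Any of $A,B,C$ may coincide.

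**Definition 4.1.** *A* knot *of $M$ is a nonempty set $T\subseteq K(M)$ of triples such that, for every class $A$ appearing in $T$, the link of $A$ is connected and has $A$ as a vertex. A class is* knotted *if it appears in some knot, and* free *otherwise.*

A knotted class $A$ has $AA\in K(M)$, so every single occurrence class is free. The sets $\{AAA\}$ and $\{AAB,ABB\}$ are knots, whereas $\{AAB\}$ is not. Hence the first three formulas of Section 3.1 are knot-free, and the fourth creates a knot.

Knots can be far from local. For $m\ge3$ and indices modulo $m$, the shapes $A_iA_iA_{i+1}$ contain no knot. Adding all shapes $A_iA_{i+1}A_{i+2}$ creates one, and every knot then uses all $m$ classes.

### 4.1 A Procedure for Identifying Free Classes

Let $\Pi$ be a finite set of nonempty shapes. Its knots are formed from the triples contained in its members. Two members are *$A$-adjacent* if both contain $AB$ for some class $B$, possibly $B=A$. The connected components of the members containing $A$ are the *$A$-groups*. An $A$-group $G$ is *removable* if either

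- **(a)** every member of $G$ contains $A$ exactly once, or
- **(b)** $G=\{AA\}$.

---
**Algorithm 1** Peeling an MLN

**peel(MLN $M$)**

1. $\Pi\leftarrow$ the set of nonempty shapes of formulas of $M$.
2. **while** some class $A$ has a removable $A$-group $G$: delete all copies of $A$ from the members of $G$, and discard the empty shape if it arises.
3. **return** the classes that no longer occur in $\Pi$.

---

Each step lowers the *size* $s=\sum_{\sigma\in\Pi}|\sigma|$, so the algorithm runs in polynomial time.

**Lemma 4.1.** *A peeling step does not change the set of knots. If no step is possible, every class occurring in $\Pi$ is knotted. Hence Algorithm 1 returns exactly the free classes, in whatever order the steps are taken.*

*Proof.* A step only shrinks shapes, so it creates no knot. Let $T$ be a knot and $G$ a removable $A$-group. To see that $T$ survives, it suffices to show that no triple $\tau\in T$ containing $A$ lies in a member of $G$.

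Suppose one does. Then $G$ is of kind (a). The link of $A$ is connected and contains $A$. So there are triples $\tau=\tau_0,\dots,\tau_r$ in $T$ such that consecutive ones share a pair $AB$, and $AA\subseteq\tau_r$. Shapes containing consecutive triples are equal or $A$-adjacent. Thus a member of $G$ contains $AA$, a contradiction.

Now suppose that no step is possible. Let $T$ consist of all triples contained in members of $\Pi$, and let $A$ occur in $\Pi$. Every $A$-group has a member containing $AA$. All such members are adjacent, so there is only one $A$-group.

Every pair $AB$ contained in a member lies in a triple of $T$, for otherwise $\{AB\}$ would be a removable group. The vertex set of the link of $A$ is therefore the union of the sets

$$V(\sigma)=\{B:AB\subseteq\sigma\},\qquad A\in\sigma\in\Pi,$$

and it includes $A$. Distinct $B,C\in V(\sigma)$ satisfy $ABC\subseteq\sigma$, so they are joined in the link. Adjacent shapes have intersecting sets $V(\sigma)$. Since there is one $A$-group, the link is connected. Hence $T$ is a knot containing every class of $\Pi$, unless $\Pi$ is empty. $\square$

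### 4.2 A Rule for Lifting MAP

**Theorem 4.1.** *For every MLN $M$ there is a number $k$, computable from its formulas, with the following property. For all weights and all domain sizes, some MAP assignment is $k$-regular on every free class.*

*Proof.* We prove more: for every assignment $\mathbf u$ to the local atoms, some extension of $\mathbf u$ of maximum weight is $k$-regular on every free class. The theorem follows by taking $\mathbf u$ from a MAP assignment.

We use induction on the size $s$ of the set $\Pi$ of nonempty shapes. The auxiliary theories keep the classes and all predicates of $M$, even those that cease to occur in formulas. We do not recompute binding. We use only the fact that each variable occupies positions of its own class. If there are $p$ predicates, we take

$$k=2^{g^{(s)}(p)},\qquad g(p)=p+p2^p,$$

where $g^{(s)}$ is the $s$-fold iterate.

Suppose first that there is no removable group. By Lemma 4.1, no free class occurs in a formula. Take a best extension of $\mathbf u$, and make false every nonlocal atom with a constant from a free class. The weight is unchanged, and coloring by types shows regularity.

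Otherwise let $G$ be a removable $A$-group. A *$G$-formula* is a formula whose shape is in $G$. Call a ground atom *owned* if it is nonlocal, has an $A$-constant, and has its shape contained in a member of $G$. Admissible injections preserve shapes, so they preserve being owned and being unowned.

**Lemma 4.2.** *Owned atoms occur only in groundings of $G$-formulas. In such a grounding, every atom with an $A$-constant is local or owned.*

Indeed, the shape of an owned atom contains a pair $AB$ that lies in a member of $G$. If the atom occurs in a grounding of $f$, then the shape of $f$ also contains $AB$, and so belongs to $G$. The second statement follows from the definition.

**Case (a): $A$ occurs once in each member of $G$.** An owned atom can be written $P(a;\mathbf b)$. Here $a$ fills all the $A$-positions of $P$, and $\mathbf b$ is the nonempty tuple of its other arguments. Whether this atom is owned does not depend on $a$. Let the *row* of $a$ be the list of values of these atoms, indexed by $(P,\mathbf b)$.

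Take a best extension of $\mathbf u$, and hold its unowned atoms fixed. By Lemma 4.2, the weight has the form

$$W_0+\sum_{a\in\Delta_A}\varphi\big(t(a),\mathrm{row}(a)\big),$$

where $W_0$ does not depend on the rows and $\varphi$ is the same function for all $a$. Choosing one best row for each type gives a best extension $\mathbf x^0$ in which rows depend only on types.

We construct a theory $M'$ as follows.

1. For each type $t$ of class $A$, and each predicate $P$ with positions both inside and outside $A$, add a predicate $P_t$ on the positions outside $A$.
2. Replace each $G$-formula $(f,w)$ by the formulas $(f_t,\,w\,n_t)$, one for each type $t$. Here $n_t\geq0$ counts the constants of type $t$ under $\mathbf u$. If $X$ is the $A$-variable of $f$, then $f_t$ replaces each atom $P(X,\dots,X)$ by its truth value in $t$, and each other atom $P(X;\mathbf Y)$ by $P_t(\mathbf Y)$. No simplification is performed.
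3. Keep all other formulas.

The formulas of $M'$ do not depend on $\mathbf u$. Its shapes result from the peeling step on $G$, so it has smaller size and the same free classes. It has at most $g(p)$ predicates.

Let $\mathbf x'$ be an assignment for $M'$ that agrees with $\mathbf u$. Define an assignment $\Phi(\mathbf x')$ for $M$ by giving each owned atom $P(a;\mathbf b)$ the value of $P_{t(a)}(\mathbf b)$, and copying the unowned atoms. Lemma 4.2 gives

$$W_M(\Phi(\mathbf x'))=W_{M'}(\mathbf x').$$

Moreover, $\mathbf x^0$ lies in the image of $\Phi$. So $\Phi$ maps best extensions of $\mathbf u$ in $M'$ to best extensions in $M$.

Take a best extension in $M'$, and apply the induction hypothesis to the values of all its local atoms, including the new ones. We obtain a best extension $\mathbf x'$ of $\mathbf u$ that is $k$-regular on every free class.

The same colorings work for $\Phi(\mathbf x')$. This is clear for unowned atoms. For an owned atom $P(a;\mathbf b)$, an admissible injection on a free class other than $A$ preserves the value of $P_{t(a)}(\mathbf b)$. If $A$ is free, an admissible injection on $A$ preserves $t(a)$ and leaves $\mathbf b$ alone.

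**Case (b): $G=\{AA\}$.** The owned atoms are those whose constants form a two-element subset of $\Delta_A$. Let $M'$ be $M$ without its $G$-formulas. It has smaller size and the same free classes. By induction, it has a best extension $\mathbf x'$ of $\mathbf u$ that is $k$-regular on the free classes. By Lemma 4.2, changing owned atoms does not affect $W_{M'}$.

Given $\mathbf u$, the $G$-formulas contribute a constant plus one term for each pair $\{a,a'\}$. Once the pair is listed as $(a,a')$, this term is a function of the owned atoms on the pair, and the function depends only on $(t(a),t(a'))$. Fix a maximizer for each ordered pair of types.

List each pair of constants by color, breaking ties by the order of $\Delta_A$. If $A$ is not free, use the order alone. Give the owned atoms of the pair the values of the fixed maximizer. The result maximizes both $W_{M'}$ and the weight of the $G$-formulas. It remains regular, because admissible injections preserve types and the listing of each pair. $\square$

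**Definition 4.2.** *The* Free Class Rule *restricts the search for a MAP assignment to the assignments described in Theorem 4.1.*

If the single occurrence rule is applied first, the resulting assignment is in addition 1-regular on the single occurrence classes. For the other free classes our bound is a tower of exponentials, and in the worst case it has to be. Put $n_0=1$ and $n_i=2^{n_{i-1}}$.

**Theorem 4.2.\*** *For every $h\geq1$ there is a knot-free MLN with $O(h)$ formulas, of bounded length and at most four variables each, for which Theorem 4.1 requires $k\ge n_h$.*

### 4.3 Lifted MAP for Knot-Free Theories

**Theorem 4.3.** *Let $M$ be knot-free. Its MAP problem reduces to polynomial integer programs whose number, dimension and degree do not depend on the weights or domain sizes. In particular, MAP inference is domain lifted, and $\mathrm{MAP}(M)$ is in NP.*

*Proof.* The *configuration* of a tuple of colored constants records the class and color of each entry. It also records which of $<,=,>$ holds between entries of the same class and color. Tuples with the same configuration are related by admissible injections, one per class.

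An assignment that is $k$-regular on all classes is therefore given by colorings and a *table* $\theta$, which holds a truth value for each predicate and configuration. Conversely, any colorings and any table define such an assignment. The number of tables depends only on the formulas.

Let $z_{A,j}$ count the constants of class $A$ and color $j$. The table and the configuration $\pi$ of a grounding decide whether that grounding satisfies $f_i$. If $\pi$ has $d_{A,j}(\pi)$ distinct constants of class $A$ and color $j$, the weight is

$$W_\theta(\mathbf z)=\sum_i w_i\sum_{\pi\text{ satisfying }f_i\text{ under }\theta}\ \prod_{A,j}\binom{z_{A,j}}{d_{A,j}(\pi)}. \tag{2}$$

By Theorem 4.1, it suffices to maximize (2), for each $\theta$, over nonnegative integer vectors with $\sum_jz_{A,j}=|\Delta_A|$. There are at most $\prod_A(|\Delta_A|+1)^{k-1}$ such vectors. A pair $(\theta,\mathbf z)$ is both a first-order description of the solution and a certificate of polynomial length in the binary input. $\square$

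The domain independent algorithm of [9] does arithmetic on the domain sizes, so its bit complexity is polynomial in their logarithms. We can give this guarantee for many more theories. The *residual width* of $M$ is the largest number of variables in one formula that lie outside the single occurrence classes. Single occurrence theories have residual width zero.

**Theorem 4.4.** *If $M$ has residual width at most two, a first-order description of a MAP assignment can be computed in time polynomial in the length of the weights and the logarithms of the domain sizes.*

*Proof.* A triple of a knot would give residual width at least three, so $M$ is knot-free. Reduce the single occurrence classes to one constant each, and enumerate the tables and the colors of these constants. In the remaining variables, (2) has degree at most two, and its coefficients have polynomial length.

Ari and Hildebrand [2, Theorem 1.1] prove that, in fixed dimension, any rational quadratic polynomial can be minimized exactly over the integer points of a bounded rational polyhedron in polynomial time. Apply this to $-W_\theta$. $\square$

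**Theorem 4.5.\*** *If $M$ is knot-free and has residual width at least four, then $\mathrm{MAP}(M^*)$ is NP-complete for some $M^*$ with $K(M^*)=K(M)$.*

## 5 Exploiting Knots

We now show that no knotted class can be added to Theorem 4.1. Assume that $M$ has a knot, and let $T$ be the union of all its knots. Then $T$ is itself a knot, since the link of $A$ is a union of connected graphs through $A$. Throughout this section, all domains have size $n$.

### 5.1 Aligned Enumerations

Without existential quantifiers, we can demand a witness by penalizing a squared count. This requires a shape $AAB$, which most pairs of classes in a knot may lack. We therefore demand successors along just one pair for each class, and let the connected links carry them to all other pairs.

For each class $A$ of $T$, choose a class $\nu(A)$ with $AA\nu(A)\in T$. This is possible because $A$ is a vertex of its link. Call an ordered pair $(B,A)$ an *arc* if $AB$ lies in a triple of $T$. Equivalently, $B$ is a vertex of the link of $A$. In particular, $(A,A)$ is an arc.

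Introduce unary predicates $F,L$ for each class of $T$, and binary predicates $E,S,O$ for each arc. We omit subscripts, since the classes of the arguments determine them. The *standard interpretation* numbers each domain $1,\dots,n$ and sets

$$F(i):i=1,\quad L(i):i=n,\quad E(i,j):j=i,\quad S(i,j):j=i+1,\quad O(i,j):j\le i.$$

It satisfies the following constraints. In C3–C6, $X,Y,Z$ are distinct variables of classes $A,B,C$, and $(A,B,C)$ ranges over all orderings of all triples in $T$. Square brackets denote a truth value, 0 or 1.

- **C1.** In each class, exactly one constant satisfies $F$ and exactly one satisfies $L$.
- **C2.** For each $A$ and $b\in\Delta_{\nu(A)}$: $\ [L(b)]+\sum_{a\in\Delta_A}[S(b,a)]=1$.
- **C3.** $F(Y)\wedge F(X)\Rightarrow E(Y,X)$, and $F(Y)\Rightarrow(O(Y,X)\Leftrightarrow F(X))$.
- **C4.** $L(Y)\Rightarrow O(Y,X)$, and $S(Y,X)\Rightarrow\neg O(Y,X)$.
- **C5.** $E(Y,Z)\wedge S(Y,X)\Rightarrow S(Z,X)$.
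- **C6.** $S(Y,Z)\wedge S(Y,X)\Rightarrow E(Z,X)$, and $S(Y,Z)\Rightarrow\big(O(Z,X)\Leftrightarrow (O(Y,X)\vee S(Y,X))\big)$.

**Lemma 5.1.** *If C1–C6 hold, the domains of the classes of $T$ can be numbered so that $F,L,S$ have the standard interpretation and $E(i,i)$ holds on every arc for every $i$.*

*Proof.* By induction on $t\leq n$, we choose distinct constants $a_1,\dots,a_t$ in each class $A$. We write $b_i$ and $c_i$ for the choices in $B$ and $C$. The invariant is that, for every arc $(B,A)$,

$$E(b_t,a_t)\ \text{holds},\qquad \{a\in\Delta_A:O(b_t,a)\}=\{a_1,\dots,a_t\}. \tag{3}$$

For $t=1$, take the constants satisfying $F$, and use C1 and C3.

Let $t<n$ and fix $A$. For each vertex $B$ of its link, put

$$R_B=\{a\in\Delta_A:S(b_t,a)\}.$$

By (3) and C4, $L(b_t)$ is false. So C2 makes $R_{\nu(A)}$ a singleton, whose element we call $a_{t+1}$. By (3) and C4 again, it differs from $a_1,\dots,a_t$.

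If $\{B,C\}$ is an edge of the link of $A$, then (3) gives both $E(b_t,c_t)$ and $E(c_t,b_t)$. Two applications of C5 give $R_B=R_C$. Since the link is connected,

$$\{a\in\Delta_A:S(b_t,a)\}=\{a_{t+1}\}\quad\text{for every arc }(B,A). \tag{4}$$

Carry this out for every class. Given an arc $(C,A)$, choose $B$ with $ABC\in T$. By (4), both $S(b_t,c_{t+1})$ and $S(b_t,a_{t+1})$ hold. Now C6, together with (3) and (4) for $(B,A)$, gives (3) for $(C,A)$ at $t+1$.

At $t=n$ the domains are exhausted. Equation (4) determines $S(b_t,\cdot)$ for $t<n$, while (3) and C4 make $S(b_n,\cdot)$ empty. Finally, $L(b_t)$ is false for $t<n$, so C1 gives $L(b_n)$. $\square$

### 5.2 Completeness of the Rule

We use the following result of Gottesman and Irani [5, Theorem 2.2]. There are a fixed finite tile set, a corner tile $r_0$, and sets $\mathcal H,\mathcal V$ of permitted horizontal and vertical pairs, for which this problem is NEXP-complete: given $n$ in binary, can the $n\times n$ grid be tiled with $r_0$ in its four corners?

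**Theorem 5.1.** *Let $M$ have a knot. There is an MLN $M^*$ with fixed integer weights, the same classes, and $K(M^*)=K(M)$, such that the following hold when all domains have size $n$.*

1. *If a MAP assignment is $k$-regular on a knotted class, then $k\ge n/2$.*
2. *Given $n$ in binary, deciding whether $\max W_{M^*}\ge1$ is NEXP-complete.*

*Proof.* Fix a class $A$ of $T$, and put $B=\nu(A)$. Add a nullary predicate $Go$. For each tile $r$, add $Tile_r$ on $(A,A)$ and $Copy_r$ on $(A,B)$. With $X,X'$ in class $A$ and $Y$ in class $B$, add the following constraints, each under the premise $Go$.

- **T1.** Exactly one of the atoms $Tile_r(X,X')$ holds.
- **T2.** $(F(X)\vee L(X))\wedge(F(X')\vee L(X'))\Rightarrow Tile_{r_0}(X,X')$.
- **T3.** $Tile_r(X,X')\wedge E(X',Y)\Rightarrow Copy_r(X,Y)$, for every $r$.
- **T4.** $\neg\big(Copy_r(X,Y)\wedge S(X,X')\wedge Copy_{r'}(X',Y)\big)$, for $(r,r')\notin\mathcal H$.
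- **T5.** $\neg\big(Tile_r(X,X')\wedge S(X',Y)\wedge Copy_{r'}(X,Y)\big)$, for $(r,r')\notin\mathcal V$.

Let $Pen$ be the number of violated groundings of C3–C6 and T1–T5, plus

$$\sum_{C}\Bigg[\Big(\sum_{c\in\Delta_C}[F(c)]-1\Big)^2+\Big(\sum_{c\in\Delta_C}[L(c)]-1\Big)^2+\sum_{b\in\Delta_{\nu(C)}}\Big([L(b)]+\sum_{c\in\Delta_C}[S(b,c)]-1\Big)^2\Bigg],$$

where $C$ ranges over the classes of $T$. Then $Pen$ is a nonnegative integer, and it vanishes exactly when all constraints hold.

Expand the squares. Each term is a fixed integer times the number of true groundings of a conjunction or a tautology, with shape contained in $CC\nu(C)$. For example, $\sum_b(\sum_c[S(b,c)])^2$ counts the true groundings of $S(Y,Z)\wedge S(Y,Z')$. Hence

$$W_{M^*}=[Go]-2\,Pen$$

is the weight function of an MLN with fixed integer weights and with all shapes in $K(M)$.

We *pad* this MLN to obtain exactly the required classes and pattern. Add a unary predicate $D_C$ for every class $C$ of $M$. For each formula $f$, add with weight zero the disjunction of $f$ and the atoms $D_C(Z)$, one for each variable $Z$ of $f$, where $C$ is the intended class of $Z$. This binds all variables intended for one class. For each nonempty shape of $M$, also add a clause of $D$-atoms with that shape and weight zero.

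The standard interpretation with $Go$ false has weight 0. So every MAP assignment has $Pen=0$, and Lemma 5.1 applies to it.

**1.** On each knotted class, $S$ is a directed path through all $n$ constants. Suppose that a coloring witnessing regularity gives one color to three constants. One of them, say $e$, has a successor $e^+$.

If $e^+$ has a different color, regularity makes all three constants predecessors of $e^+$. If it has the same color, then $S$ holds on all increasing pairs of that color or on all decreasing pairs, so some constant has two successors. Neither is possible on a path. Each color therefore has at most two constants.

**2.** A tiling yields an assignment of weight 1: take the standard interpretation, make $Go$ true, and let both $Tile$ and $Copy$ describe the tiling.

Conversely, weight at least 1 means that $Go$ and all constraints hold. Number the domains by Lemma 5.1. Place at $(i,j)$ the tile $r$ with $Tile_r(a_i,a_j)$, which is unique by T1. The corners are correct by T2. By T3 and $E(a_j,b_j)$, the atom $Copy_r(a_i,b_j)$ holds. Then T4 with $S(a_i,a_{i+1})$ enforces the horizontal constraints, and T5 with $S(a_j,b_{j+1})$ enforces the vertical ones.

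This proves hardness. For membership in NEXP, guess the ground assignment and evaluate its weight. $\square$

Since P ≠ NEXP by the time hierarchy theorem, $M^*$ has no MAP algorithm running in time polynomial in $\log n$. This conclusion is unconditional. A domain lifted algorithm would take time $2^{O(\log n)}$ and would give EXP = NEXP. Together with Theorems 4.1 and 4.3, this yields the classification.

**Corollary 5.1.** *Let $K$ be an occurrence pattern.*

1. *A class $A$ is free if and only if every MLN with pattern $K$ has a bound $k$ such that, for all weights and domain sizes, some MAP assignment is $k$-regular on $A$.*
2. *Assume EXP ≠ NEXP. MAP inference is domain lifted for every MLN with pattern $K$ if and only if $K$ has no knot.*

## 6 Conclusion and Future Work

Single occurrence is a sufficient condition for reducing a domain to one representative. We have found the necessary and sufficient condition on occurrence patterns for reducing it to boundedly many. The same condition separates domain lifted MAP inference from NEXP-completeness. Lemma 4.1 also bears on the ordering question of [9]: the order of peeling steps may affect the cost of inference, but it never affects which classes are eliminated.

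Our converse concerns patterns. A particular knotted theory may still be easy because of its predicates or connectives, as the tautology at extremes rule of [9] shows. A classification using this finer information is a natural next step. For knot-free theories of residual width three, Theorem 4.3 and the single occurrence rule give cubic integer programs in fixed dimension, whose complexity for binary input we have not determined here. Our results are theoretical, and the number of representatives needed on benchmark theories remains to be measured.

## Supplementary Material: Deferred Proofs

**Proof of Theorem 4.2.** Take classes $A_0,\dots,A_h$ with $|\Delta_{A_i}|=n_i$. For $1\le i\le h$, let $X,X'$ be in $A_i$, let $Y$ be in $A_{i-1}$, and, if $i\ge2$, let $Z$ be in $A_{i-2}$. Use the constraints

$$\begin{aligned}
Wit_i(X,X',Y)&\Rightarrow\neg\big(In_i(Y,X)\Leftrightarrow In_i(Y,X')\big),\\
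Wit_i(X,X',Y)&\Rightarrow\big(In_{i-1}(Z,Y)\Leftrightarrow Name_i(X,X',Z)\big)\qquad(i\ge2),
\end{aligned}$$

together with the reward formula $Wit_i(X,X',Y)$. Binding gives exactly the stated classes. There is no knot: its class $A_i$ of least index would need a triple $A_iA_iB$, and in every such triple $B$ has smaller index.

Choose positive weights decreasing so quickly that the optimization is lexicographic. A MAP assignment first satisfies all constraints, then maximizes the number of true $Wit_1$ atoms, then the number of true $Wit_2$ atoms, and so on.

Associate with $a\in\Delta_{A_i}$ the set $\{b:In_i(b,a)\}$. Call level $i$ *separated* if these sets are pairwise distinct. Suppose that $i=1$ or that level $i-1$ is separated. Then each pair $(a,a')$ has at most one $b$ with $Wit_i(a,a',b)$, because $n_0=1$ or by the second constraint. By the first constraint, it has none if the sets of $a$ and $a'$ coincide. So at most $n_i(n_i-1)$ atoms of $Wit_i$ are true, and equality forces level $i$ to be separated.

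All these bounds are attained together by taking each domain to be the power set of the preceding one, with $In_i$ as membership. For each pair $a\ne a'$, choose one witness from their symmetric difference, and let $Name_i$ list its members. By induction, every MAP assignment attains each bound and separates each level. Constants of $A_h$ with equal colors have equal sets, so $k\ge n_h$. $\square$

**Proof of Theorem 4.5.** Membership in NP follows from Theorem 4.3. For hardness we use the following NP-complete problem ([8]; [4, problem AN8]): given positive integers $\alpha,\beta,\gamma$, does $\alpha p^2+\beta q=\gamma$ have a solution in positive integers?

There are classes $A_1,\dots,A_4$, not necessarily distinct, such that $K(M)$ contains $A_1A_2A_3A_4$ and every $A_jA_j$. For each $j$, introduce unary predicates $P_j,Q_j$ on $A_j$. Let $p_j-1$ and $q_j-1$ be their numbers of true groundings. Give every domain size $\gamma$, and consider

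$$-(\alpha p_1p_2+\beta q_1-\gamma)(\alpha p_3p_4+\beta q_3-\gamma)-\lambda\Big[(q_3-q_1)^2+\sum_{j=2}^4(p_j-p_1)^2\Big], \tag{5}$$

where

$$\lambda=1+\big(\alpha(\gamma+1)^2+\beta(\gamma+1)+\gamma\big)^2.$$

Expand (5) in the counts $p_j-1$ and $q_j-1$. Each nonconstant monomial either uses distinct indices or is the square of one count. It therefore counts the true groundings of a conjunction of unary atoms with shape in $K(M)$. The list of conjunctions is fixed, and their weights are computable in polynomial time. Move the constant term into the threshold, and pad as in Theorem 5.1.

If the square bracket is nonzero, (5) is negative by the choice of $\lambda$. Otherwise (5) equals $-(\alpha p_1^2+\beta q_1-\gamma)^2$. Every solution of the equation has $p,q\le\gamma$, so it can be realized by the counts. Thus the maximum of (5) is at least zero exactly when the equation is solvable. $\square$
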